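# The Cost of Unknown Processor Speeds in Parallel Primal-Dual Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual splitting with $m$ blocks when each resolvent runs on its own processor, whose speed changes arbitrarily and is not known in advance. The benchmark is the best dimension-free error guarantee of a deterministic method that knows all future speeds. We propose an asynchronous prediction-correction method that uses blockwise norm bounds for a solution, but neither the speeds nor the norm of the coupling matrix. Its restricted gap is within a factor $O(\log^2 m)$ of the benchmark at every accuracy, and within $O(\log m)$ below an explicit accuracy threshold. This holds for bilinear saddle-point problems and for primal-dual monotone inclusions. For monotone inclusions we prove that every deterministic method that is not told the speeds loses a factor $\Omega(\log m/\log\log m)$ in the worst case, at every accuracy below that threshold. The cost of unknown speeds is thus determined up to a factor $\log\log m$ in this regime. The lower bound does not cover the saddle-point subclass.

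**AMS subject classifications:** 47H05, 49M27, 65K10, 65Y05, 90C25

**Key words:** Adaptive, Asynchronous, Primal-dual method, Saddle-point problem, Lower bound.

## 1. Introduction

We consider the saddle-point problem

$$\min_x\max_y\ g(x)+y^TAx-f^*(y),\tag{1.1}$$

where $g$ and $f^*$ are closed, proper, convex and block separable. Write $u=(x,y)=(u_1,\dots,u_m)$ and $g(x)+f^*(y)=\sum_i\theta_i(u_i)$. Then (1.1) is the case $T_i=\partial\theta_i$ of the inclusion

$$0\in T_i(u_i)+F_i(u)\quad(1\le i\le m),\qquad F(u)=(A^Ty,\,-Ax),\tag{1.2}$$

with maximal monotone operators $T_i$; see [3].

The method of Chambolle and Pock [4] updates $x$ and $y$ in turn and needs a bound on $\|A\|$. The parallel primal-dual (PPD) method of Zhang [15] updates them simultaneously and needs no such bound. Its efficiency on several cores is left in [15] for further study. One obstacle is that every iteration waits for the slowest block, and the identity of that block may change over time. Earlier work approaches this obstacle in several ways.

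- Combettes and Eckstein [5] prove convergence of asynchronous splitting under bounded delays, without using operator norms. Wu et al. [13] give asynchronous methods whose parameters do not depend on the delays.
- Zhang and Jaillet [14] update dual blocks with different prescribed periods. Their rate depends on a weighted average of the periods. This is the closest earlier result for (1.1).
- Ouyang and Xu [10] give sequential lower bounds, and Woodworth et al. [12] give lower bounds for prescribed dependency graphs. The minimax complexity of monotone variational inequalities with a fixed delay is determined in [16].
- For stochastic gradient methods, Tyurin [11] finds the optimal time under arbitrarily varying speeds. There the optimum is attained without knowing the speeds.

This raises two questions. Can one splitting method compete, on every machine, with the best method designed for that machine? If so, can it lose only a constant factor, as in [11]? The contributions are as follows.

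- An asynchronous version of PPD reaches gap $\varepsilon$ no later than any deterministic method that knows the machine can guarantee a gap below $\varepsilon/C$ in all dimensions. Here $C=O(\log^2m)$ in general, and $C=O(\log m)$ for small $\varepsilon$ (Theorem 4.3). The method is given blockwise bounds on $u^*$ and $F(u^*)$ for a solution $u^*$. The result holds separately for (1.1) and for (1.2).
- For (1.2), with one processor per block, a deterministic method that is not told the machine must have $C=\Omega(\log m/\log\log m)$ in the worst case. This is so even for affine operators and arbitrarily small $\varepsilon$ (Theorem 5.1).

Several tools are borrowed. Exchanging reflected variables to keep a delayed system passive is the wave-variable idea of [1], used in distributed optimization in [8]. Multiplicative updates along a path are as in [6]. The lower bounds use a resisting oracle [9]. The second one also uses nested active sets, as in [2], and the lossless lattice of [7].

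Section 2 gives the model and the algorithm. Sections 3 and 4 treat convergence and running time. Section 5 proves the lower bound for unknown speeds, and Section 6 concludes.

## 2. The asynchronous parallel primal-dual algorithm

### 2.1. Problems and machines

Let $I$ and $J$ be the nonempty sets of primal and dual blocks. Fix positive numbers $R_i,G_i,L$ and put $R_x^2=\sum_{I}R_i^2$, $R_y^2=\sum_{J}R_i^2$. Define

$$\mathcal U=\{u:\ \|u_i\|\le R_i,\ \|F_i(u)\|\le G_i\ \text{ for all } i\}.$$

The class $\mathcal M$ consists of all problems (1.2), in any finite dimensions, with $\|A\|\le L$ and a solution in $\mathcal U$. The class $\mathcal S$ consists of those that come from (1.1). We require the bounds $G_i$ to be compatible with $\|A\|\le L$:

$$\sum_{I}G_i^2\le L^2R_y^2,\qquad \sum_{J}G_i^2\le L^2R_x^2.\tag{2.1}$$

Set

$$E_i=R_iG_i,\quad E=\sum_{i=1}^mE_i,\quad E_{\min}=\min_{1\le i\le m}E_i,\quad B=R_xR_y,\quad E_0=LB.$$

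By (2.1) and the Cauchy–Schwarz inequality, $E\le2E_0$.

In $\mathcal S$ let $\psi_i(p,u_i)=\theta_i(p)-\theta_i(u_i)$ for $u_i\in\operatorname{dom}\theta_i$. In $\mathcal M$ let $\psi_i(p,u_i)=\sup_{v\in T_i(u_i)}\langle v,p-u_i\rangle$ for $u_i\in\operatorname{dom}T_i$. With $u$ restricted to these domains, the error is

$$\operatorname{Gap}(\bar u)=\sup_{u\in\mathcal U}\Big\{\sum_i\psi_i(\bar u_i,u_i)+\langle F(u),\bar u-u\rangle\Big\}.$$

This is the restricted primal-dual gap in $\mathcal S$ and the restricted Minty gap in $\mathcal M$. For a saddle-point problem the first is at least the second. In both cases $\psi_i$ is convex in $p$, and

$$\psi_i(p,u_i)\le\langle w,p-u_i\rangle\qquad\text{for all } w\in T_i(p).\tag{2.2}$$

Oracle $0$ evaluates $F$. Oracle $i\ge1$ evaluates $(\mathrm{Id}+\gamma T_i)^{-1}$ at any point, for any $\gamma>0$. A *machine* is a family $\varphi=(\varphi_0,\dots,\varphi_m)$ of nondecreasing real functions on $[0,\infty)$ with $\inf_t(\varphi_i(t)-t)>0$. A call to oracle $i$ made at time $t$ is answered at time $\varphi_i(t)$. Each oracle handles one call at a time, and all other arithmetic is free. **All methods in this paper are deterministic.**

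Deadlines $t$ are always assumed to satisfy $t\ge\max_{i\ge1}\varphi_i(0)$, so that each resolvent can be called once. For either class, let $\varepsilon^*(\varphi,t)$ be the infimum of the worst-case gap over all methods that know $\varphi$ and output a point by time $t$.

A method is *oblivious* if it is not given $\varphi$, so that it learns a return time only when the answer arrives. It is *$C$-competitive at accuracy $\varepsilon$* if, on every machine and problem, it outputs a point with gap at most $\varepsilon$, and does so by every deadline $t$ with $\varepsilon^*(\varphi,t)<\varepsilon/C$.

### 2.2. The iteration

Put $\gamma_i=R_i/G_i$ and $J_i=(\mathrm{Id}+\gamma_iT_i)^{-1}$. Let $H$ multiply $x$ by $R_y/R_x$ and $y$ by $R_x/R_y$.

A *parcel* is a pair $(\mu,v)$ consisting of a mass $\mu\ge0$ and a vector $v$. Each block has an inbox and an outbox. Parcels placed in the same box are merged: their masses are added, and their vectors are averaged with the masses as weights.

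**Algorithm 2.1 (asynchronous PPD).** Choose masses $M_i\ge B/E$. Inbox $i$ starts with $(M_i,0)$ and the outboxes start empty. Set $u^1=0$ and $s_1=B/(4E)$.

*Processor $i$* first computes $p_i^0=J_i(0)$. Afterwards, whenever it is idle and its outbox is nonempty, it removes the whole content $(\mu,a)$ and computes $p=J_i(a)$. It then records $(\mu,p)$ and places $(\mu,2p-a)$ in its inbox.

*The main loop* performs, for $k=1,2,\dots$:

(a) **Withdrawal.** Wait until every inbox has mass at least $s_k$. Remove a parcel $(s_k,b_i^k)$ from each.

(b) **Prediction.**
$$\tilde u^k=\arg\min_u\Big\{\sum_i\frac{\|u_i-b_i^k\|^2}{2\gamma_i}+\langle F(u^k),u\rangle+\frac{\|u-u^k\|_H^2}{2s_k}\Big\}.$$

(c) **Correction.** Let $r^k=u^k-\tilde u^k$ and $\rho_k=\|H^{-1}F(r^k)\|_H/\|r^k\|_H$, with $\rho_k=0$ if $r^k=0$. Set
$$\alpha_k=\frac1{1+s_k^2\rho_k^2},\qquad u^{k+1}=u^k-\alpha_k\big(r^k-s_kH^{-1}F(r^k)\big),\qquad s_{k+1}=\min\{s_k,1/\rho_k\}.$$

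(d) **Deposit.** Let $\lambda_k=\alpha_ks_k$. Place $(\lambda_k,2\tilde u_i^k-b_i^k)$ in outbox $i$, and return $(s_k-\lambda_k,b_i^k)$ to inbox $i$.

*Output.* Let $\Lambda_k=\lambda_1+\dots+\lambda_k$. After the last iteration $K$, and once all $p_i^0$ are available, output
$$\bar u_i=\frac1{\Lambda_K}\Big(\sum\mu p+\Big(\Lambda_K-\sum\mu\Big)p_i^0\Big),$$
where the sums run over the records of processor $i$.

Steps (b) and (c) are the prediction and correction of [15], applied to explicit quadratics. They use two calls to oracle $0$. The rule for $s_{k+1}$ is a monotone version of the rule in [15] for the product of the step sizes. The number $L$ is never used.

### 2.3. Adapting the masses

A large mass $M_i$ lets the main loop run far ahead of processor $i$, but it increases the error bound. To *raise* $M_i$ by $\mu$ means to add $(\mu,0)$ to inbox $i$. An inbox is *full* if its mass equals $M_i$.

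Suppose iteration $k$ waits in step (a). Let $i(k)$ be a block whose inbox is the last to reach mass $s_k$. Let $\operatorname{pr}(k)$ be the earliest iteration whose deposit in outbox $i(k)$ had not come back before that moment. If iteration $k$ does not wait, put $\operatorname{pr}(k)=k-1$. The *critical path* of a run of iterations starts at the last one and follows $\operatorname{pr}$ until it leaves the run.

**Algorithm 2.2 (adaptive masses).** Given $0<\beta\le E$, set
$$Q=\min\{m,\lfloor2E/\beta\rfloor\},\qquad\delta=\frac{B}{2\beta Q},\qquad M_i=\frac B{mE_i}+\frac BE.$$
Run Algorithm 2.1 for $Q$ epochs. An epoch ends as soon as $\Lambda_k$ has grown by at least $\delta$ during it. After epoch $r$, do the following.

1. Let $n_i$ count the waiting iterations with $i(k)=i$ on the critical path of the epoch. Multiply $M_i$ by $1+\beta n_i/E_i$. If $r=Q$, stop and output.
2. Let $D_r$ be the largest power of two dividing $r$. Call block $i$ *due* if $M_i<8\delta D_r$, and *pending* if it is due and its inbox is not full. Wait until the sum of $E_i$ over the pending blocks is less than $\beta$.
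3. Put $q_i=E_i/\beta$ for the blocks still pending. If step 2 involved a wait, give numbers $q_i\in[0,E_i/\beta]$ to the due blocks that became full at its last instant, so that $\sum_iq_i=1$. All other $q_i$ are zero. Multiply $M_i$ by $1+\beta q_i/E_i$.

The choice in step 3 is possible because the pending sum was at least $\beta$ just before the wait ended. Algorithm 2.2 is oblivious and stores a bounded number of vectors per block.

## 3. Convergence analysis

**Lemma 3.1.** *Let $w_i^k=(\tilde u_i^k-b_i^k)/\gamma_i$. For every $u\in\mathcal U$,*
$$\sum_{k=1}^K\lambda_k\langle w^k+F(u),\tilde u^k-u\rangle\le B.$$

*Proof.* Put $d^k=r^k-s_kH^{-1}F(r^k)$. The optimality condition in (b) reads $s_k(w^k+F(\tilde u^k))=Hd^k$. Since $F$ is skew,
$$\langle d^k,r^k\rangle_H=\|r^k\|_H^2=\alpha_k\|d^k\|_H^2,\qquad\langle F(\tilde u^k)-F(u),\tilde u^k-u\rangle=0.$$
The $k$th term of the sum therefore equals
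$$\alpha_k\langle d^k,u^k-u-r^k\rangle_H=\tfrac12\|u^k-u\|_H^2-\tfrac12\|u^{k+1}-u\|_H^2-\tfrac{\alpha_k}2\|r^k\|_H^2.$$
Sum over $k$ and use $\frac12\|u\|_H^2\le B$. □

**Theorem 3.1.** *In either class, on any machine, and however the masses are raised, Algorithm 2.1 satisfies*
$$\operatorname{Gap}(\bar u)\le\frac{B+\sum_iM_iE_i}{\Lambda_K},\tag{3.1}$$
*where $M_i$ are the final masses. Moreover, $\operatorname{Gap}(p^0)\le E$.*

*Proof.* Fix an admissible $u\in\mathcal U$ and a block $i$. Put
$$a^\circ=u_i-\gamma_iF_i(u),\qquad b^\circ=u_i+\gamma_iF_i(u),\qquad\Delta(p)=\psi_i(p,u_i)+\langle F_i(u),p-u_i\rangle.$$
For all $z,w$,
$$\|z+\gamma_iw-a^\circ\|^2-\|z-\gamma_iw-b^\circ\|^2=4\gamma_i\langle w+F_i(u),z-u_i\rangle.\tag{3.2}$$
If $p=J_i(a)$, then $(a-p)/\gamma_i\in T_i(p)$. Hence (2.2) and (3.2) give
$$4\gamma_i\Delta(p)\le\|a-a^\circ\|^2-\|2p-a-b^\circ\|^2.\tag{3.3}$$

Give a parcel $(\mu,v)$ the energy $\mu\|v-b^\circ\|^2$ while it is in the inbox or held by the main loop. Give it the energy $\mu\|v-a^\circ\|^2$ while it is in the outbox or with processor $i$. The total energy changes as follows.

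- Initialization and raising contribute $M_i\|b^\circ\|^2$ in total.
- Merging does not increase the energy, by convexity.
- Iteration $k$ adds $4\gamma_i\lambda_k\langle w_i^k+F_i(u),\tilde u_i^k-u_i\rangle$, by (3.2).
- A record $(\mu,p)$ removes at least $4\gamma_i\mu\Delta(p)$, by (3.3).

The final energy is nonnegative. Also $0\le\Lambda_K-\sum\mu\le M_i$, and $4\gamma_i\Delta(p_i^0)\le\|a^\circ\|^2$ by (3.3). Convexity of $\Delta$ now gives
$$\Lambda_K\Delta(\bar u_i)\le M_i\frac{\|a^\circ\|^2+\|b^\circ\|^2}{4\gamma_i}+\sum_k\lambda_k\langle w_i^k+F_i(u),\tilde u_i^k-u_i\rangle.$$
By the parallelogram law, $\|a^\circ\|^2+\|b^\circ\|^2\le4R_i^2=4\gamma_iE_i$. Summing over $i$ and applying Lemma 3.1 proves (3.1). The same bound gives $\Delta(p_i^0)\le E_i$, which proves the last assertion. □

## 4. Computational complexity

For a word $\omega=i_1\cdots i_n$ in the letters $0,\dots,m$, put $\varphi_\omega=\varphi_{i_n}\circ\dots\circ\varphi_{i_1}$. Call $\omega$ *late* for the deadline $t$ if $\varphi_\omega(0)>t$. For $h\in\mathbb R_+^{m+1}$ let $h(\omega)=h_{i_1}+\dots+h_{i_n}$. Define

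$$V=V(\varphi,t)=\min\Big\{\sum_{i=0}^mE_ih_i:\ h\ge0,\ h(\omega)\ge1\text{ for every late }\omega\Big\}.\tag{4.1}$$

All sufficiently long words are late. Thus (4.1) reduces to a finite linear program, and $V>0$. For example, if oracle $i$ always takes time $c_i$, then $h_i=c_i/t$ is feasible and $V\le\sum_ic_iE_i/t$.

### 4.1. Running time

**Lemma 4.1.** *If $0<\beta\le E$ and $\Lambda_{K-1}\le cB/\beta$, then $K\le(10c+3)E_0/\beta$.*

*Proof.* We have $\rho_k\le L$ and $s_1\ge1/(8L)$, so $s_k\ge1/(8L)$ for all $k$. If $s_k\rho_k\le2$, then $1/\lambda_k=1/s_k+s_k\rho_k^2\le10L$. Otherwise $1/L\le s_{k+1}<s_k/2$, which happens at most $s_1L\le E_0/(4\beta)$ times. Hence $K\le10L\Lambda_{K-1}+E_0/(4\beta)+1$. Finally, $1\le2E_0/\beta$. □

Let $t_k$ be the time at which iteration $k$ ends.

**Lemma 4.2.** *Suppose iterations $k_0+1,\dots,k_1$ are run from time $t'$ with constant masses, and every block that causes a wait had a full inbox at time $t'$. Let $n_i$ count the waits for block $i$ on the critical path. Then*
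$$\sum_in_iM_i\le2(\Lambda_{k_1-1}-\Lambda_{k_0}).$$
*Moreover, $t_{k_1}\le\varphi_\omega(t')$ for a word $\omega$ with at most $2(k_1-k_0)$ zeros and exactly $2n_i$ letters $i$.*

*Proof.* A deposit made at time $t_{k'}$ is collected by time $\varphi_i(t_{k'})$ and comes back by time $\varphi_{ii}(t_{k'})$. Deposits come back in order.

Suppose iteration $k$ waits, and put $i=i(k)$ and $k'=\operatorname{pr}(k)$. Then $k'>k_0$ and $t_k\le\varphi_{ii00}(t_{k'})$. Just before the wait ends, the mass outside the inbox is $\Lambda_{k-1}-\Lambda_{k'-1}>M_i-s_k$. Since $\lambda_{k'},s_k\le s_1\le M_i/4$, we get
$$\Lambda_{k-1}-\Lambda_{k'}>M_i/2.$$
The intervals $(\Lambda_{k'},\Lambda_{k-1}]$ along the critical path are disjoint, which proves the first claim.

If iteration $k$ does not wait, then $t_k=\varphi_{00}(t_{k-1})$, with $t'$ in place of $t_{k_0}$. Concatenating these words along the path proves the second claim. □

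Put $\ell=1+\lceil\log_2m\rceil$, so that $\ell\ge2$.

**Theorem 4.1.** *In either class, Algorithm 2.2 outputs a point with gap at most $8\ell\beta$. If $\beta\le E_{\min}/m$, the gap is at most $20\beta$. The output is produced by every deadline $t$ with $13\ell\,V(\varphi,t)<\beta$.*

*Proof.* Since $Q\le2E/\beta$, we have $s_1\le\delta$. Each epoch therefore consumes mass less than $2\delta$ from each inbox. If $Q<m$, then $Q\ge E/\beta$, and so
$$M_i\ge B/E\ge2\delta\quad\text{for all }i.\tag{4.2}$$
If $Q=m$, then
$$M_i\ge B/(mE_i)=2\delta\beta/E_i\quad\text{for all }i.\tag{4.3}$$

*Step 1: at the start of each epoch, every inbox is full or has mass at least $2\delta$.*

This holds initially. Assume that it holds up to the start of epoch $r$. An inbox with mass at least $2\delta$ cannot cause a wait during the epoch. A block that causes a wait was therefore full and has $M_i<2\delta$. Lemma 4.2 applies and gives
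$$\sum_in_iM_i\le2\delta.\tag{4.4}$$
If $Q<m$, there are no waits by (4.2). If $Q=m$, then (4.3) and (4.4) give $\beta n_i/E_i\le1$. So any block whose mass changes in step 1 of the algorithm ends with $M_i<4\delta$, and is due.

Consider a due block after step 3 of the algorithm. Either it is full, or it remained pending. In the second case $E_i<\beta$ and its mass was doubled. Its inbox then holds at least the old $M_i$, which is at least $2\delta$ by (4.2) or (4.3). In both cases the claim holds, and the inbox contains at least half of the new mass.

Now consider a block that is not due after epoch $r$. Let $r'$ be the last epoch after which it was due, with $r'=0$ if there is none. Its mass has not changed since the updates after epoch $r'$. Among $r'+1,\dots,r$ there is an integer $r''$ with $D_{r''}\ge(r-r'+1)/2$. Hence $M_i\ge4\delta(r-r'+1)$, and the inbox holds at least
$$M_i/2-2\delta(r-r')\ge2\delta.$$
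This completes the induction.

*Step 2: the error.*

Let $\Phi=\sum_iM_iE_i$, which is initially $2B$. By (4.4), step 1 of the algorithm adds at most $2\beta\delta=B/Q$ to $\Phi$ per epoch. Step 3 adds
$$\beta\sum_iq_iM_i\le8\beta\delta D_r=4BD_r/Q.$$
Since $\sum_{r<Q}D_r\le Q\lceil\log_2Q\rceil$, the final value satisfies $\Phi\le(4\ell-1)B$.

If $\beta\le E_{\min}/m$, step 3 adds at most $\beta\max_iM_i\le\Phi/m$. In that case the final value satisfies $\Phi\le3B(1+1/m)^m<9B$. Both error bounds follow from (3.1) and $\Lambda_K\ge Q\delta=B/(2\beta)$.

*Step 3: the time.*

Let $C_i$ be the sum of all the numbers $n_i$ and $q_i$ over the run. Every update multiplies $M_i$ by a factor $1+z$ with $0\le z\le1$, and $1+z\ge2^z$ on this interval. Initially $M_iE_i\ge B/m$, so
$$2^{\beta C_i/E_i}\le m\Phi/B\le4\ell m\le2^{2\ell}.$$
Thus $C_i\le2\ell E_i/\beta$. Also $\Lambda_{K-1}\le2\delta Q=B/\beta$, so $K\le13E_0/\beta$ by Lemma 4.1.

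Let $h$ solve (4.1). Suppose step 2 of the algorithm involves a wait that begins at time $t'$. For every $i$ with $q_i>0$, this wait ends by $\varphi_{ii}(t')$, because inbox $i$ is full by then and is not full before the wait ends. Choose such an $i$ with the least $h_i$, so that $h_i\le\sum_jq_jh_j$.

Insert these words $ii$ between the words that Lemma 4.2 gives for the epochs. The resulting word $\omega$ satisfies $t_K\le\varphi_\omega(0)$ and
$$h(\omega)\le2Kh_0+2\sum_{i\ge1}C_ih_i\le\frac{26E_0h_0+4\ell\sum_{i\ge1}E_ih_i}\beta\le\frac{13\ell V}\beta<1.$$
Hence $\omega$ is not late, and $t_K\le t$. □

### 4.2. The benchmark

We next show that $V$ describes what is possible on a known machine. Both lower bounds in this paper use the following resisting-oracle procedure.

A problem is built from finitely many orthonormal *directions* in $\mathbb R^D$, each with a *release time*. We run the method and choose each direction at its release time, before the answers due at that time are delivered. It is chosen orthogonal to the earlier directions and to every $\mathbb R^D$-component of every earlier query. Directions released after the deadline are chosen last, and are also orthogonal to all components of the output. The number of calls before the deadline is bounded independently of $D$, so these choices are possible for large $D$.

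A query made at time $t'$ is then orthogonal to all directions released after $t'$. The run is a true run on the finished problem provided that the following holds.

**(R)** The answer to each such query is determined by the query and by the part of the problem that has been fixed by its return time.

**Theorem 4.2.** *In either class, for every machine and deadline,*
$$\tfrac1{40}\min\{V,E\}\le\varepsilon^*(\varphi,t)\le\min\{80V,E\}.$$

*Proof. Upper bound.* The point $p^0$ has gap at most $E$, so assume that $\varepsilon:=80V\le E$. Let $h$ solve (4.1). Run Algorithm 2.1 with the fixed masses $M_i=B(h_i/V+1/E)$ until $\Lambda_K\ge3B/\varepsilon$. By (3.1), the gap is at most $\varepsilon$.

Lemma 4.1 gives $K\le33E_0/\varepsilon$. Since $h_i\le VM_i/B$, the word of Lemma 4.2 satisfies
$$h(\omega)\le66E_0h_0/\varepsilon+12V/\varepsilon\le78V/\varepsilon<1.$$
So the run ends by time $t$.

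*Lower bound.* It suffices to bound the Minty gap of a problem in $\mathcal S$. Duality in (4.1) gives finitely many late words with positive weights of total $V$, such that the weighted number of occurrences of each letter $i$ is at most $E_i$. Scale the weights to have total $W=\min\{V,E\}/40$. Split each word into $m$ copies. Copy $j$ receives the fraction $E_j/E$ of the weight and has *end block* $j$.

For a copy $\omega$ with weight $e$, form a path as follows.

- The first and last vertices belong to the end block.
- Each letter $i\ge1$ of $\omega$, in order, gives two vertices of block $i$ joined by an edge labelled $i$.
- Between two consecutive such groups, the end vertices included, suppose $\omega$ has $z$ zeros. Insert $z+1$ or $z+2$ *auxiliary* vertices, joined by edges labelled $0$. Choose their number and their types so that every $0$-edge joins a primal vertex to a dual vertex.

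The sequence of edge labels contains $\omega$ as a subsequence.

Let every block space be $\mathbb R^D$, and give each vertex its own direction $v$. A vertex of block $i$ is represented by $v$ placed in block $i$. An auxiliary primal vertex is represented by $(R_iv/R_x)_{i\in I}$, and an auxiliary dual vertex by $(R_iv/R_y)_{i\in J}$. The representing vectors $v_a$ are orthonormal.

Assign sizes $\zeta_a>0$. A vertex of block $i$ has $\zeta_a^2=eR_i/G_i$. An auxiliary primal vertex has
$$\zeta_a^2=\frac{2eR_x}{LR_y}+\sum_j\frac{4eG_j}{L^2R_j},$$
with one term for each adjacent block vertex, $j$ being its block. For auxiliary dual vertices, exchange $R_x$ and $R_y$. Put $\xi_a(u)=\langle v_a,u\rangle/\zeta_a$ and $u^*=\sum_a\zeta_av_a$.

Number the vertices of each path $1,\dots,n$, and let $\iota$ denote an indicator function. Define
$$\langle F(u),u'\rangle=\sum_{\rm paths}e\sum_{0\text{-edges}}\big(\xi_{a+1}(u)\xi_a(u')-\xi_a(u)\xi_{a+1}(u')\big),$$
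$$\theta=\sum_{\rm paths}\Big(-e\xi_1+\sum_{\text{other edges}}\iota_{\{\xi_a=\xi_{a+1}\}}+\iota_{\{\xi_n\le1\}}\Big).$$
The function $\theta$ is block separable, and $F$ has the form in (1.2). On every $0$-edge we have $e/(\zeta_a\zeta_{a+1})\le L/2$. Each vertex has at most two neighbours, so $\|A\|\le L$.

We check that $u^*\in\mathcal U$. The weighted number of vertices of block $i$ is at most $E_i/10$, so they contribute at most $R_i^2/10$ to $\|u_i^*\|^2$. The vector $F(u^*)$ has coefficient zero at auxiliary vertices and $\pm e/\zeta_a$ at block vertices. Hence $\|F_i(u^*)\|^2\le G_i^2/10$.

The weighted number of auxiliary vertices is at most $(E_0+4E)/40\le9E_0/40$. By (2.1), the squared sizes of the primal ones sum to at most $(0.45+0.4)R_x^2$. They contribute at most $0.85R_i^2$ to each primal block. The dual case is symmetric, so $u^*\in\mathcal U$.

Identify linear forms with vectors, and put
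$$w=\sum_{\rm paths}e\Big(-\xi_1+\sum_{\text{other edges}}(\xi_a-\xi_{a+1})\Big)\in\partial\theta(u^*).$$
Telescoping gives $w+F(u^*)=-\sum e\,\xi_n$. Since $w+\sum e\,\xi_n$ also belongs to $\partial\theta(u^*)$, the point $u^*$ is a solution. Moreover,
$$\operatorname{Gap}(\bar u)\ge\langle w+F(u^*),\bar u-u^*\rangle=\sum_{\rm paths}e\,(1-\xi_n(\bar u)).$$

Release vertex $1$ of each path at time $0$. If vertex $a$ is released at time $t'$ and the next edge has label $i$, release vertex $a+1$ at time $\varphi_i(t')$. An answer of oracle $i$ involves only the query, the first vertices, and those edges labelled $i$ that have an endpoint not orthogonal to the query. Hence (R) holds. Each word is late, so each last vertex is released after $t$. Thus $\xi_n(\bar u)=0$ on every path, and the gap is at least $W$. □

**Theorem 4.3.** *Let $0<\varepsilon\le E$. In each of the classes $\mathcal S$ and $\mathcal M$, Algorithm 2.2 with $\beta=\varepsilon/(8\ell)$ is $4160\,\ell^2$-competitive at accuracy $\varepsilon$. If $\varepsilon\le E_{\min}/m$, the choice $\beta=\varepsilon/20$ is $10400\,\ell$-competitive.*

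*Proof.* The gap is at most $\varepsilon$ by Theorem 4.1. Let $C$ be the stated factor and suppose that $\varepsilon^*(\varphi,t)<\varepsilon/C$. Theorem 4.2 gives
$$\min\{V,E\}<40\varepsilon/C=\beta/(13\ell)<E.$$
Hence $13\ell V<\beta$, and Theorem 4.1 gives an output by time $t$. □

For $\varepsilon>E$ it suffices to output $p^0$. None of the constants has been optimized.

## 5. A lower bound for unknown speeds

In this section there are $m-1$ primal blocks with $R_i=G_i=1$ and one dual block with $R_m=G_m=\sqrt{m-1}$. We take $L=1$. Then (2.1) holds and $E_{\min}=1$.

**Theorem 5.1.** *Let $\kappa\ge3$ be an integer, $m\ge(2\kappa^2)^\kappa+2$ and $0<\varepsilon\le1/m$. For every deterministic oblivious method there are a machine $\varphi$, a deadline $t$, and a problem in $\mathcal M$ with $A=\mathrm{Id}$ and affine operators, such that*
$$\varepsilon^*(\varphi,t)\le38400\,\varepsilon/\kappa,$$
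*but the method outputs no point with gap at most $\varepsilon$ by time $t$. Hence, for these data and accuracies, the best competitive factor in $\mathcal M$ is $\Omega(\log m/\log\log m)$ and $O(\log m)$.*

The construction makes a signal cross a chain with one link in whichever block is currently slow. Normally each link adds to the norm of the solution in that block, which limits the length of the chain. Here a vector stored in one further block cancels this contribution on many links at once, provided the method has not probed it. Which links must be cancelled depends on the future of the machine.

*Proof.* Put $N=2\kappa^2$ and $\nu=\lfloor1/(80\kappa\varepsilon)\rfloor$. Since $m\ge80\kappa$, we have $\nu\ge1$ and $\nu\ge1/(160\kappa\varepsilon)$. Define $z>0$ by $z^2=1/(20\nu\kappa)$.

*Step 1: the machine.*

Index $N^\kappa$ of the primal blocks by the strings $j\in\{1,\dots,N\}^\kappa$. Denote one further primal block by $\star$.

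Time is divided into unit *stages* $[l-1,l)$, $1\le l\le n$. These are grouped into $\kappa$ *levels*. Each level has $\nu$ *phases*, and each phase has $\kappa$ *rounds*. At the end of level $p$ we shall choose a digit $k_p^*$. The blocks *active* in level $p$ are the strings that begin with $k_1^*,\dots,k_{p-1}^*$. A round has one stage for each active block, in lexicographic order. Let $j(l)$ be the block of stage $l$.

Put $\vartheta=1/(6m)$. A call to block $j(l)$ made in stage $l$ returns at time $l+\vartheta$. A call to $\star$ made during a round returns $\vartheta$ after the end of that round. Every other call takes time $\vartheta$. These return times are nondecreasing, so they define a machine. The deadline is $t=n-\frac12$.

The block $j^*=(k_1^*,\dots,k_\kappa^*)$ has one stage in each of the $Z=\nu\kappa^2$ rounds. Measure only the time spent in these stages. A call to $j^*$ or $\star$ covers at most $1+\vartheta$ of it, and any other call covers at most $\vartheta$. A late word covers at least $Z-\frac12$. Dividing the bounds for single calls by $Z-\frac12$ gives a feasible point of (4.1). Since $\sum_{i=0}^mE_i\le3m$,
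$$V\le\frac{2+3m\vartheta}{Z-1/2}\le\frac3Z\le\frac{480\,\varepsilon}\kappa.$$
Theorem 4.2 gives the stated bound on $\varepsilon^*$, whichever digits are chosen.

*Step 2: a lossless chain.*

For each phase $g$ and digit $k$, introduce a real register $c_{g,k}$. If stage $l$ lies in phase $g$ of level $p$, its register is $k(l)=(g,j(l)_p)$.

For a scalar $\tau$, a vector $c$ of register values and $1\le l\le n$, put
$$a_l=\sqrt2\,\tau-c_{k(l)}.$$
Let $c^{(l)}$ be $c$ with its entry $c_{k(l)}$ replaced by $\sqrt2\,c_{k(l)}-\tau$. Also put $a_0=a_{n+1}=\tau$ and $c^{(0)}=c^{(n+1)}=c$. Then $\|c^{(l)}\|^2-a_l^2=\|c\|^2-\tau^2$ for every $l$, and hence
$$a_l^2+\|c^{(l+1)}\|^2=a_{l+1}^2+\|c^{(l)}\|^2\qquad(0\le l\le n).$$
Two linear maps into the same Euclidean space whose values always have equal norms differ by an orthogonal map. So there are orthogonal maps $O_l$ such that
$$O_l(a_l,c^{(l+1)})=(a_{l+1},c^{(l)})\qquad\text{for all }(\tau,c).\tag{5.1}$$
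The vectors $c^{(l)}$ and $c^{(l+1)}$ agree outside the registers $k(l)$ and $k(l+1)$, where $k(0)$ and $k(n+1)$ are omitted. We may therefore take $O_l$ to act only on the scalar and on these registers.

*Step 3: the operators.*

Each primal block is $\mathbb R^D$. The dual block is their product, and $A=\mathrm{Id}$. We use the following directions, regarded also as vectors of the dual block.

| Direction | Primal block | Release time |
|---|---|---|
| $\xi_l$, $1\le l\le n$ | $j(l)$ | $l-1$ |
| $\eta_l$, $1\le l\le n$ | $j(l)$ | $l$ |
| $\pi_{g,k}$ | $\star$ | start of phase $g$ |
| $\sigma_{g,k}$ | $\star$ | end of phase $g$ |
| $\xi_{n+1}$ | $\star$ | $n$ |

Let $X^+$ be spanned by the $\xi$'s and $\pi$'s, and $X^-$ by the $\eta$'s and $\sigma$'s.

Define an affine map $\mathcal W$ with values in $X^+$ as follows. Given $y$, load the registers with the numbers $\langle y,\sigma_{g,k}\rangle$. For $l=n,n-1,\dots,0$, apply $O_l$ to the current registers and the scalar $\langle y,\eta_l\rangle$, using the scalar $z$ when $l=0$. The scalar produced is the coefficient of $\xi_{l+1}$ in $\mathcal W(y)$. The final registers are the coefficients of the $\pi_{g,k}$. The map $\mathcal W$ depends only on the $X^-$-component of $y$. It is nonexpansive because each $O_l$ is orthogonal.

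At the end of phase $g$, let $Y_g\subset\mathbb R^N$ be the span of the vectors $(\langle v,\pi_{g,k}\rangle)_k$, over the queries $v$ sent to $\star$ during that phase and by the deadline. At most one such query is sent per round, so
$$\dim Y_g\le\kappa.\tag{5.2}$$
Let $P_g$ be the orthogonal projection onto $Y_g^\perp$.

Define a linear map $\mathcal R$ with values in $X^-$. It sends $\xi_l$ to $\eta_l$ for $l\le n$. It sends $\sum_kv_k\pi_{g,k}$ to $\sum_k(P_gv)_k\sigma_{g,k}$. It vanishes on $\xi_{n+1}$ and on $(X^+)^\perp$. Thus $\mathcal R$ is block diagonal and nonexpansive.

The primal operators are the blocks of $\mathrm{Id}-2\mathcal R$, and the dual operator is $\mathrm{Id}+2\mathcal W$. For an increment $v$ with components $v^\pm\in X^\pm$, the monotonicity product of either operator is at least $\|v\|^2-2\|v^+\|\|v^-\|\ge0$. Both are continuous, hence maximal monotone. With $v'=v/(1+\gamma)$, their resolvents at $v$ are
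$$v'+\frac{2\gamma}{1+\gamma}\mathcal Rv'\qquad\text{and}\qquad v'-\frac{2\gamma}{1+\gamma}\mathcal W(v').$$

Call a digit $k$ *probed* in phase $g$ if $\|P_ge_k\|^2<\frac12$, where $e_k$ is the $k$th unit vector. By (5.2), at most $2\kappa$ digits are probed in a phase. At the end of level $p$, choose $k_p^*$ to be a digit probed in at most $2\kappa\nu/N=\nu/\kappa$ phases of that level. This is done before the directions of the next level are released. The choice is legitimate because the method is oblivious: its run so far does not depend on the later levels of the machine.

*Step 4: condition (R).*

Consider a query made in stage $l$, which lies in phase $g$. Oracle $0$ uses no hidden data.

An answer of a string block $j$ involves only the query and those $\eta_{l'}$ with $l'\le l$ and $j(l')=j$. For $l'<l$ these are already released. If $j=j(l)$, the answer returns after time $l$, when $\eta_l$ is released.

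An answer of $\star$ receives no contribution from phase $g$, because the relevant part of the query lies in $Y_g$. It receives none from later phases, whose directions are orthogonal to the query. The maps for earlier phases are already fixed.

A query to the dual block is orthogonal to $\eta_l,\dots,\eta_n$ and to the $\sigma$'s of phase $g$ and later phases. Hence $O_n,\dots,O_l$ act only on zeros. The remaining maps produce only $\xi_1,\dots,\xi_l$ and the $\pi$'s of phases up to $g$. All of these are released. Thus (R) holds.

*Step 5: a solution in $\mathcal U$.*

Let phase $g$ lie in level $p$, and write $k=k_p^*$. If $k$ is probed in phase $g$, put $c_g=0$. Otherwise put
$$c_g=\sqrt2\,z\,\frac{P_ge_k}{\|P_ge_k\|^2}.$$
In the second case $c_{g,k}=\sqrt2\,z$ and $\|c_g\|^2\le4z^2$. In both cases $P_gc_g=c_g$, and every entry of $c_g$ has absolute value at most $\sqrt2\,z$.

Take the amplitudes $a_l$ for $\tau=z$ and this $c$. Set
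$$x^+=\sum_{l=1}^{n+1}a_l\xi_l+\sum_{g,k}c_{g,k}\pi_{g,k},\qquad x^-=\sum_{l=1}^na_l\eta_l+\sum_{g,k}c_{g,k}\sigma_{g,k}.$$
Then $\mathcal Rx^+=x^-$, and $\mathcal W(x^-)=x^+$ by (5.1). For $x=x^++x^-$ and $y=x^--x^+$, the two residuals of (1.2) are
$$x-2\mathcal Rx+y=2(x^--\mathcal Rx^+),\qquad y+2\mathcal W(y)-x=2(\mathcal W(x^-)-x^+).\tag{5.3}$$
Both vanish, so $(x,y)$ is a solution.

Consider a string block $j$. There is at most one level $p$ in which it is active and $j_p\ne k_p^*$. That level gives it $\nu\kappa$ stages, each with $a_l^2\le8z^2$. In any other level where it is active, $a_l=0$ except in the phases where $k_p^*$ is probed. Those phases give it at most $\nu$ stages per level, each with $a_l^2=2z^2$. Hence
$$\|x_j\|^2\le2(8+2)\nu\kappa z^2=1,\qquad\|x_\star\|^2\le8\nu\kappa z^2+z^2\le1.$$
Any remaining primal blocks of $x$ are zero. The vectors $x$ and $y$ have equal norms in each primal block, and $F(x,y)=(y,-x)$. So the solution lies in $\mathcal U$.

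*Step 6: the gap.*

In $x^+$, change the coefficient of $\xi_{n+1}$ from $z$ to $z/2$, and form $u=(x,y)$ as before. This point still lies in $\mathcal U$. By (5.3), its primal residual is zero and its dual residual is $z\xi_{n+1}$. Also $\langle y,\xi_{n+1}\rangle=-z/2$.

Any output $\bar u=(\bar x,\bar y)$ produced by time $t<n$ satisfies $\langle\bar y,\xi_{n+1}\rangle=0$. Therefore
$$\operatorname{Gap}(\bar u)\ge\langle z\xi_{n+1},\bar y-y\rangle=\frac{z^2}2=\frac1{40\nu\kappa}\ge2\varepsilon.$$
So no oblivious method is $C$-competitive with $C<\kappa/38400$. The largest admissible $\kappa$ has order $\log m/\log\log m$, and Theorem 4.3 supplies the upper bound. □

## 6. Conclusions

The PPD iteration, applied to quadratic models that are refreshed asynchronously, can adapt both to the operator norm and to the speeds of the processors. Given the bounds $R_i$ and $G_i$, it loses a factor $O(\log m)$ against the best deterministic method for the given machine when $\varepsilon\le E_{\min}/m$, and $O(\log^2m)$ otherwise. For monotone inclusions and deterministic methods, a worst-case loss of order $\log m/\log\log m$ cannot be avoided.

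Three questions remain open. The first is to close the factor $\log\log m$, and to remove the second logarithm at low accuracy. The second is whether randomization helps. The third is whether a constant factor is possible for saddle-point problems. The operators in Section 5 are not subdifferentials, and the proof uses the fact that they transmit information in one direction only.
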